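# Digital Adaptive Filters with Ill-Conditioned Inputs: Exact Worst-Case Exponents for Convergence, Noise and Tracking under Relative Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The normalized gradient filter with loop gain $0<K<2$ is studied for deterministic inputs that may excite some directions arbitrarily weakly. The input is assumed to be "relatively mixing": its correlation matrix over each block of $T$ samples lies between $A$ and $\Lambda A$ for one fixed matrix $A$. The noise-free error energy in block $N$ is shown to be $O(N^{-\gamma})$, where**

$$\gamma=\operatorname{sech}^2\Big(\tfrac14\ln\Lambda+\tfrac12\operatorname{arsinh}\frac{K\sigma}{2-K}\Big)$$

**and $\sigma$ bounds a skew-symmetric matrix of input inner products. The constant depends only on $K,\Lambda,\sigma$ and $\|A\|$, and not on the dimension or the conditioning. For $\Lambda>1$, bounded noise and bounded coefficient variation produce error energies $O(N^{1-\gamma})$ and $O(N^{2-\gamma})$. For every $K$, $\Lambda>1$ and $\sigma>0$, none of the three exponents can be improved. The inputs that show this depend on $N$ and have dimension $O(\ln N)$. For a normalized tapped delay line with $\Lambda>1$, $T\le\ln^4N$, unrestricted signal amplitudes and the best gain $K\le1$, the worst-case exponent of convergence is exactly $4\sqrt\Lambda/(1+\sqrt\Lambda)^2$.**

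## I. INTRODUCTION

Weiss and Mitra [1] showed that an adaptive filter converges exponentially precisely when its input is mixing, that is, when every direction regularly receives average power at least $\alpha>0$. They also observed that $\alpha$ should be negligible for a long filter driven by bandlimited speech. They modeled this by splitting the space into a mixing part and an unexcited part.

A bandpass filter, however, produces a whole range of excitation levels between these extremes. This paper determines the worst-case behavior of the algorithm when that range is unrestricted.

### A. The Adaptation Algorithm

An unknown $h\in\mathbb R^n$ is observed through $z(t)=h'x(t)+s(t)$, where $\|x(t)\|=1$ and $s(t)$ is noise. The estimate $\hat h(t)$ is corrected by $K\{z(t)-\hat h(t)'x(t)\}x(t)$, with $0<K<2$. The misalignment $r=h-\hat h$ obeys

$$r(t+1)=r(t)-K\{e(t)+s(t)\}x(t)+u(t),\qquad e(t)=x(t)'r(t). \tag{1}$$

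The term $u(t)$ accounts for changes in $h$ or rounding of $\hat h$. In an echo canceller, $e(t)$ is the uncancelled echo.

Block $j$ consists of the times $jT\le t<(j+1)T$. We write $r_j=r(jT)$. The vectors $e_j,s_j\in\mathbb R^T$ collect the errors and noise of the block, and $X_j$ is the $T\times n$ matrix with rows $x(t)'$.

For a given input we consider the largest value of $\|e_N\|^2$ in three experiments:

- $\mathcal E_0(N)$: $\|r_0\|\le1$, with $s=0$ and $u=0$.
- $\mathcal E_s(N)$: $\|s_j\|\le1$ for all $j$, with $r_0=0$ and $u=0$.
- $\mathcal E_u(N)$: $\sum\|u(t)\|\le1$ over each block, with $r_0=0$ and $s=0$.

### B. Summary of Results

Section I-E defines two parameters of the input. The *ratio* $\Lambda$ limits the variation, from block to block, of the energy in any direction. The *twist* $\sigma$ measures correlation between the vectors within a block, and $\sigma=T$ is always admissible. Put

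$$\gamma=\operatorname{sech}^2\Big(\tfrac14\ln\Lambda+\tfrac12\operatorname{arsinh}\frac{K\sigma}{2-K}\Big),\qquad \gamma_\Lambda=\lim_{K\to0}\gamma=\frac{4\sqrt\Lambda}{(1+\sqrt\Lambda)^2}. \tag{2}$$

i) Section II proves $\mathcal E_0(N)=O(N^{-\gamma})$ for every gain. The constant is explicit and involves neither $n$ nor $\alpha$.

ii) Section III proves that $\gamma$ cannot be increased, for any $K$, $\Lambda>1$ and $\sigma>0$. An analysis that treats the modes as uncoupled gives the exponent $1$ for every $\Lambda$. The true exponent is smaller because a varying input can transfer misalignment from strongly excited modes to weakly excited ones.

iii) Section IV proves, for $\Lambda>1$, that $\mathcal E_s(N)=O(N^{1-\gamma})$ and $\mathcal E_u(N)=O(N^{2-\gamma})$. For $\sigma>0$ these exponents are also exact. In particular, the echo caused by bounded noise has no bound that is uniform in the conditioning.

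iv) Section V treats normalized tapped delay lines with $\Lambda>1$. For $T\le\ln^4N$, the best gain $K\le1$ achieves exactly the exponent $\gamma_\Lambda$. The extremal signals have a very large dynamic range. For sums of sinusoids with fluctuating amplitudes we prove a weaker statement: at small gain and large $\Lambda$, the worst-case exponent is at most $23/\ln\Lambda$.

### C. Applications

Let a source $\xi(t)$ satisfy $a_1I\le\sum\xi(t)\xi(t)'\le a_2I$ on each block. Pass it through any fixed linear map $F$, such as a bandpass filter feeding a delay line. Suppose that $P_1\le\|F\xi(t)\|^2\le P_2$, with $a_1,P_1>0$.

Then $x=F\xi/\|F\xi\|$ is relatively mixing with $A=(a_1/P_2)FF'$ and $\Lambda=a_2P_2/(a_1P_1)$. Stopband attenuation, which can make $\alpha$ arbitrarily small, does not enter this expression.

### D. Known Theoretical Results

Exponential bounds under mixing are given in [1]–[3], and the sharpness of the continuous-time rate is studied in [4]. These bounds degenerate as $\alpha\to0$. Slow convergence due to band-edge modes is described in [5], and drift under insufficient excitation in [1], [6].

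Bounds independent of the conditioning are known for two kinds of stationary input. For periodic inputs and $K=1$ the squared error is $O(1/N)$ [7], [8]. For independent, identically distributed inputs, Evron *et al.* [9] obtained a gain-dependent power law, and Dereziński and Dong [10] proved the rate $O(1/t)$ for $K\le1$. Sakai [11] proved convergence, without a rate, for quasi-periodic products of finitely many projections. Here the input vectors need not recur, and no statistical assumption is made.

Several ideas have precedents. The block equations (6) are the familiar relation between row projections and successive overrelaxation [12]. Steering a vector through a chain of nearly lossless projections appears in [13]. Loss of regularity under rough time dependence is known for parabolic equations [14], and exact exponents depending on an ellipticity ratio occur for elliptic equations [15]. Our proofs use only textbook theorems.

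### E. The Relative Mixing Condition

The input is *relatively mixing*, with *envelope* $A\ge0$ and *ratio* $\Lambda\geq1$, if

$$A\le X_j'X_j\le\Lambda A\qquad\text{for all }j. \tag{3}$$

The mixing condition of [1] gives (3) with $A=\alpha TI$. The nonmixing model of [1] gives it with $A$ a multiple of a projection. Conversely, (3) implies mixing on the range of $A$, but possibly with an arbitrarily small constant. The content of our results is their uniformity in that constant.

For a symmetric matrix $G$ with strictly lower triangular part $L$, let $S(G)=L-L'$. Write $X_jX_j'=I+L_j+L_j'$. The input has *twist* at most $\sigma$ if

$$\|S(X_jX_j')\|\le\sigma\qquad\text{for all }j. \tag{4}$$

The entries have modulus at most one, so $\sigma=T$ always serves. Also $\|L_j\|\le\min\{T,(\Lambda\|A\|+1+\sigma)/2\}$ and $1/\Lambda\le\|A\|\le T$.

We use the following notation, with $0\le\phi<\pi/2$:

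$$\begin{gathered}\kappa=\frac{2K}{2-K},\quad \tan\phi=\frac{K\sigma}{2-K},\quad p=1-\sin\phi,\quad q=\Lambda(1+\sin\phi),\\ \mu=\sqrt{pq},\quad \nu=\tfrac12(\sqrt p+\sqrt q)^2,\quad \beta=\Big(\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p}\Big)^2.\end{gathered} \tag{5}$$

Then (2) reads $\gamma=1-\beta=2\mu/\nu$. The symbols $\lesssim,\gtrsim,\asymp$ suppress positive constants, whose dependence is stated in each section.

## II. UPPER BOUND

In this section $s=0$ and $u=0$. By (3) all inputs lie in the range of $A$. We restrict to that range and assume $A>0$.

### A. The Block Equations

Drop the block index, write $r^+=r_{j+1}$, and put $\bar r=(r+r^+)/2$. Equation (1) gives

$$(I+KL)e=Xr,\qquad r^+=r-KX'e. \tag{6}$$

The symmetric part of $I+KL$ is at least $(1-K/2)I$. Hence

$$\frac{\|A^{1/2}r\|}{1+K\|L\|}\le\|e\|\le\frac{2\sqrt\Lambda}{2-K}\,\|A^{1/2}r\|. \tag{7}$$

Let $\eta=\sqrt{K(1-K/2)}\,e$ and $J=\frac K{2-K}S(XX')$. Substituting $r=\bar r+\frac K2X'e$ shows that (6) is equivalent to

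$$(I+J)\eta=\sqrt\kappa\,X\bar r,\qquad r-r^+=\sqrt\kappa\,X'\eta. \tag{8}$$

Define

$$B=\kappa A,\qquad C=XA^{-1/2},\qquad y=B^{1/2}\bar r,\qquad v=B^{-1/2}(r-r^+).$$

Then $(I+J)\eta=Cy$ and $v=C'\eta$. Since $J$ is skew-symmetric, the loss in the block is

$$D=\|r\|^2-\|r^+\|^2=2v'y=2\|\eta\|^2=K(2-K)\|e\|^2. \tag{9}$$

Next, $\|J\|\le\tan\phi$ implies $\|(I+J)^{-1}-I\|\le\sin\phi$. Let $\Gamma=C'C$, whose eigenvalues lie in $[1,\Lambda]$, and let $m=(p+q)/2$. For unit vectors $a,b$, Schwarz's inequality gives

$$\begin{aligned}|a'\{C'(I+J)^{-1}C-mI\}b|&\le|a'(\Gamma-mI)b|+\sin\phi\,\|Ca\|\,\|Cb\|\\&\le\big\|\,|\Gamma-mI|+\Gamma\sin\phi\,\big\|\le\tfrac12(q-p).\end{aligned}$$

The last step holds because, for $1\le\lambda\le\Lambda$, we have $(1+\sin\phi)\lambda-m\le q-m$ and $m-(1-\sin\phi)\lambda\le m-p$.

Thus $\|v-my\|\le\frac12(q-p)\|y\|$, which is the same as $\|v\|^2+pq\|y\|^2\le(p+q)v'y$. By (9),

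$$\|v-\mu y\|^2\le\beta\nu D,\qquad\|v\|^2\le\nu D. \tag{10}$$

### B. Derivation of the Bound

We follow the two quantities

$$E=\|r\|^2,\qquad H=\nu^{-1}\|B^{-1/2}r\|^2.$$

The second is large when the misalignment lies in weakly excited modes. Let $g=\nu\|B\|$ and $b=(2+g)/4$. By (10), $\|r-r^+\|^2\le gD$, so

$$\|\bar r\|^2=E-\tfrac12D-\tfrac14\|r-r^+\|^2\ge E-bD.$$

Using (10) again, together with $\|B^{-1/2}\bar r\|^2\le\nu(H+H^+)/2$, we get

$$\begin{aligned}H^+-H&=-\gamma\|\bar r\|^2-\frac2\nu(B^{-1/2}\bar r)'(v-\mu y)\\&\le-\gamma E+bD+2\sqrt{\beta D(H+H^+)/2}.\end{aligned} \tag{11}$$

Put $Z=H+bE$. For every $\tau>0$ it follows that

$$Z^+-Z\le-\gamma E+\frac{\beta(Z+Z^+)}{2(\tau+1)}+(\tau+1)(E-E^+). \tag{12}$$

Now let $\ell=3+g+1/g$ and $\tau_j=\ell+2+j$, and define

$$W_j=\Big(1-\frac\beta{2\tau_j}\Big)Z_j+\tau_jE_j.$$

Inequality (12) with $\tau=\tau_j$ gives

$$W_{j+1}\le\Big(1+\frac\beta{2(\tau_j+1)}\Big)Z_j+(\tau_j+\beta)E_j\le\Big(1+\frac\beta{\tau_j-1}\Big)W_j.$$

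For the coefficient of $Z_j$ we used $(1+\frac\beta{\tau-1})(1-\frac\beta{2\tau})\ge1+\frac\beta{2(\tau-1)}$. Multiplying these inequalities yields $W_N\le(1+N/\ell)^\beta W_0$.

Suppose that $r_0=B^{1/2}w$ with $\|w\|\le1$. Then $E_0\le\|B\|$ and $H_0\le\|B\|/g$, so $W_0\le2\ell\|B\|$. Also $W_N\ge(\ell+N)E_N$. If $Y$ is the matrix carrying $r_0$ to $r_N$, we have proved

$$\|YA^{1/2}\|^2\le2\|A\|(1+N/\ell)^{-\gamma}. \tag{13}$$

Finally, $Y'$ is the corresponding matrix for the same inputs in reverse order. Reversal preserves (3) and (4). So (13) also bounds $\|Y'A^{1/2}\|^2=\|A^{1/2}Y\|^2$. With (7) this gives our first result.

*Proposition 1:* If $0<K<2$ and the input satisfies (3) and (4), then for all $N\ge0$,

$$\mathcal E_0(N)\le\frac{8\Lambda\|A\|}{(2-K)^2}\Big(1+\frac N\ell\Big)^{-\gamma}, \tag{14}$$

where $\ell=3+g+1/g$ and $g=\nu\kappa\|A\|$.

### C. Dependence of the Upper Bound on the Loop Gain

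The gain affects both the time scale $\ell$ and the exponent. For large $K\sigma$,

$$\gamma\approx\frac{2(2-K)}{K\sigma\sqrt\Lambda}.$$

The factor $(2-K)/K$, which governs the large-gain exponential rate in [1], here governs the power of $N$.

Lowering the gain raises the exponent only as far as $\gamma_\Lambda$. For example, $\gamma_4=8/9$ and $\gamma_{100}=40/121$.

If $KT\le1$, then $\ell\lesssim1/(K\|A\|)$, and (14) bounds the error power per sample:

$$\mathcal E_0(N)/T\lesssim(KTN)^{-\gamma}. \tag{15}$$

If $T\le\bar T$ and $N\ge3$, the choice $K=1/(\bar T\ln N)$ gives $\gamma\ge\gamma_\Lambda-1/\ln N$ and $\ell\lesssim1/K$. Hence

$$\mathcal E_0(N)\lesssim\bar T^2(\ln N)\,N^{-\gamma_\Lambda}. \tag{16}$$

The constants in (15) and (16) depend only on $\Lambda$.

## III. LOWER BOUND

Fix $\Lambda>1$, $\sigma>0$, $\delta>0$ and $\bar K<2$, and let $0<K\le\bar K$. Constants in this section depend only on $\Lambda,\sigma,\delta,\bar K$.

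Choose $\Lambda_0\in(1,\Lambda)$ and $\sigma_0\in(0,\sigma)$. *In this section $\phi,p,q,\mu,\beta$ are computed from $\Lambda_0,\sigma_0$*, while $\gamma$ keeps its meaning. Take $\Lambda_0,\sigma_0$ close enough to $\Lambda,\sigma$ that $1-\beta\le\gamma+\delta$ for all $K\le\bar K$.

As $K$ varies, $\phi$ stays away from $\pi/2$ and $\beta$ stays in a compact subset of $(0,1)$. The estimates below are therefore uniform in $K$.

### A. Geometrical Preliminaries: Realizing a Prescribed Step

Let $\mathcal J$ denote $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, or a direct sum of copies of it. The following fact is proved in the Appendix.

*Lemma 1:* For every $\epsilon>0$ there are a matrix $G$ with unit diagonal and $0\le G\le3I$, and a matrix $U$ with two orthonormal columns, such that

$$GU=0,\qquad\|S(G)\|\le\sigma_0+\epsilon,\qquad\|S(G)U-\sigma_0U\mathcal J\|\le\epsilon. \tag{17}$$

For even $d$, replace $G$ and $U$ by direct sums of $d/2$ copies. Then (17) still holds. Let $T$ be the resulting order of $G$, and write $G=FF'$ with $F$ of full column rank. The rows of $F$ are unit vectors, and $F'U=0$.

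Given a $d\times d$ matrix $A_0>0$, define the envelope

$$A=\theta\operatorname{diag}(F'F,A_0),\qquad\theta=\sqrt{\Lambda_0/\Lambda}. \tag{18}$$

*Lemma 2:* The following holds if $\epsilon$ is small enough, independently of $d$ and $K$. Let $\operatorname{tr}A_0\le\epsilon$ and $\rho,\rho^+\in\mathbb R^d$. Suppose that $y=(\kappa A_0)^{1/2}(\rho+\rho^+)/2\ne0$ and $v=(\kappa A_0)^{-1/2}(\rho-\rho^+)$ satisfy

$$\Big|\frac{\|v\|^2}{\|y\|^2}-pq\Big|\le\epsilon,\qquad\Big|\frac{v'y}{\|y\|^2}-\frac{2pq}{p+q}\Big|\le\epsilon. \tag{19}$$

Then some block of $T$ unit vectors satisfying (3) and (4) carries the misalignment $(0,\rho)$ exactly to $(0,\rho^+)$.

*Proof:* Here $o(1)$ denotes terms whose norms tend to zero with $\epsilon$, uniformly in all other data.

We start from a model solution. Let $\chi=\pi/4-\phi/2$ and $Q=\operatorname{diag}(\sqrt{\Lambda_0},1,\dots,1)$, and put

$$\eta^*=\cos\phi\,(\cos\chi,\sin\chi,0,\dots,0)',\qquad v^*=Q\eta^*,\qquad y^*=Q^{-1}(\sin\chi,\cos\chi,0,\dots,0)'.$$

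Direct calculation gives $(I+\tan\phi\,\mathcal J)\eta^*=Qy^*$ and

$$\|y^*\|^2=\frac{p+q}{2\Lambda_0},\qquad\|v^*\|^2=pq\|y^*\|^2,\qquad v^{*\prime}y^*=\|\eta^*\|^2=\frac{pq}{\Lambda_0}.$$

So $(y^*,v^*)$ satisfies (19) with no error. By homogeneity assume $\|y\|=\|y^*\|$. There is then an orthogonal $O$ with $Oy=y^*$ and $Ov=v^*+o(1)$. Put $C_0=UQO$.

Fix $0<\zeta<1/2$ with $(1-2\zeta)^2\ge\theta$ and $(\sqrt{\Lambda_0}+2\zeta)^2\le\theta\Lambda$. For any $C$ with $\|C-C_0\|\le\zeta$, define

$$X=[\,\Theta F,\ CA_0^{1/2}\,],$$

where the positive diagonal matrix $\Theta=I+o(1)$ makes the rows unit vectors.

Every such $X$ is admissible. The Frobenius norm of $CA_0C'$ is at most $\|C\|^2\epsilon$, so

$$S(XX')=\Theta S(G)\Theta+S(CA_0C')=S(G)+o(1),$$

which gives (4). Next let $\hat F=F(F'F)^{-1/2}$, so that

$$X=[\Theta\hat F,C]\operatorname{diag}(F'F,A_0)^{1/2}.$$

The singular values of $[\hat F,C_0]$ lie in $[1,\sqrt{\Lambda_0}]$, and $[\Theta\hat F,C]$ differs from that matrix by at most $2\zeta$. This gives (3).

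It remains to choose $C$. Let $\eta$ be the positive multiple of $\Theta^{-1}U\eta^*$ with $\|\eta\|^2=v'y$. Put $z=(I+J)\eta$, where $J=\frac K{2-K}S(XX')$. Then $\eta=U\eta^*+o(1)$, and (17) gives

$$z=C_0y+o(1),\qquad C_0'\eta=v+o(1),\qquad z'\eta=v'y.$$

Define

$$\Psi(C)=C_0+\frac{(z-C_0y)y'}{\|y\|^2}+\frac{\eta(v-C_0'\eta)'}{\|\eta\|^2}\Big(I-\frac{yy'}{\|y\|^2}\Big).$$

We have $\Psi(C)y=z$, and $z'\eta=v'y$ gives $\Psi(C)'\eta=v$. The map $\Psi$ is continuous and $\Psi(C)=C_0+o(1)$. By Brouwer's theorem it has a fixed point in the ball $\|C-C_0\|\le\zeta$.

At that point $Cy=(I+J)\eta$, $C'\eta=v$ and $F'\Theta\eta=0$. These are the equations (8) for $r=(0,\rho)$ and $r^+=(0,\rho^+)$. ∎

### B. The Extremal Trajectory

Fix $\epsilon$ as in Lemma 2. Take $A_0=\operatorname{diag}(a_i)$ with $a_i=a_0e^{-i/R}$ for $0\le i<d$, and set

$$\rho_i(\tau)=\tau^\beta a_i^{(1+\beta)/2}e^{-\mu a_i\tau}. \tag{20}$$

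This choice is suggested by the case of equality in (11).

Consider the moments $m_k=\rho'A_0^k\rho$ for $k=-1,0,1$. They are Riemann sums of mesh $1/R$, in the variable $\ln(a_i\tau)$, for gamma integrals with unimodal integrands. As $R\to\infty$,

$$m_k=(1+o(1))\,R\,\tau^{2\beta}\,\Gamma(1+\beta+k)\,(2\mu\tau)^{-1-\beta-k}, \tag{21}$$

uniformly over the range $a_0\tau\ge R$, $a_{d-1}\tau\le1/R$.

Let

$$\hat y=A_0^{1/2}\rho,\qquad\hat v=-A_0^{-1/2}\frac{d\rho}{d\tau}=\mu\hat y-\frac\beta\tau A_0^{-1/2}\rho.$$

By (21), $m_0/m_1\sim2\mu\tau/(1+\beta)$ and $m_{-1}/m_1\sim4\mu^2\tau^2/\{\beta(1+\beta)\}$. Therefore

$$\frac{\|\hat v\|^2}{\|\hat y\|^2}\to\mu^2=pq,\qquad\frac{\hat v'\hat y}{\|\hat y\|^2}\to\mu\,\frac{1-\beta}{1+\beta}=\frac{2pq}{p+q}.$$

Fix $R\ge1$ so large that these limits hold within $\epsilon/2$, and (21) within a factor of two.

Now sample at $\tau_j=R/a_0+\kappa j$. Let $d$ be the least even integer with $a_{d-1}\tau_N\le1/R$.

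On $[\tau_j,\tau_{j+1}]$, each $\rho_i$ and also $1/\tau$ change by factors $1+O(a_0)$. Form $y,v$ from $\rho(\tau_j),\rho(\tau_{j+1})$ as in Lemma 2. Then $y/\sqrt\kappa$ and $v/\sqrt\kappa$ differ from $\hat y(\tau_j)$ and $\hat v(\tau_j)$ by

$$O(a_0)\big(\sqrt{m_1}+\sqrt{m_{-1}}/\tau_j\big)=O(a_0)\|\hat y\|.$$

Fix $a_0$ so small that (19) holds and $\operatorname{tr}A_0\le a_0/(1-e^{-1/R})\le\epsilon$. This choice does not depend on $N$ or $K$.

Lemma 2 supplies $N$ blocks along which $r_j=(0,\rho(\tau_j))$. By (21) and (9),

$$\|A^{-1/2}r_0\|\asymp1,\qquad\|r_j\|^2\asymp\tau_j^{\beta-1},\qquad\|e_j\|^2\asymp m_1(\tau_j)\asymp\tau_j^{\beta-2}.$$

Here $\tau_j\asymp1+Kj$. Reverse the order of these $NT$ inputs, which transposes $Y$, and append one more admissible block. Then (7) gives $\mathcal E_0(N)\gtrsim\tau_N^{\beta-1}$. We have proved the following.

*Proposition 2:* Let $\Lambda>1$, $\sigma>0$, $\delta>0$ and $0<K\le\bar K<2$. For every $N\ge2$ there is an input satisfying (3) and (4) with

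$$n,T\lesssim\ln N,\qquad\|A\|\le3,\qquad\lambda_{\min}(A)\asymp(1+KN)^{-1}.$$

It has an unforced trajectory, starting at $r_0=A^{1/2}w$ with $\|w\|=1$, such that

$$\|r_j\|^2\gtrsim(1+Kj)^{-\gamma-\delta}\quad(j\le N),\qquad\|e_j\|^2\gtrsim(1+Kj)^{-1-\gamma-\delta}\quad(j<N). \tag{22}$$

For the reversed input, $\mathcal E_0(N)\gtrsim(1+KN)^{-\gamma-\delta}$. Thus the exponent in Proposition 1 cannot be improved.

## IV. NOISE

In this section $\Lambda>1$, so that $\gamma<1$. Constants depend on $K,\Lambda,\sigma$ and an upper bound for $\|A\|$, and in lower bounds also on $\delta$.

### A. The Forced Equations

For a unit vector $w$, let $\tilde r(k)$ and $\tilde e(k)$ be the unforced trajectory and errors for the reversed input $x(NT-1-k)$, starting from $A^{1/2}w$. Solving (1) by superposition and transposing gives

$$w'A^{1/2}r_N=\tilde r_N'r_0+\sum_{k=0}^{NT-1}\big\{\tilde r(k)'u(NT-1-k)-K\tilde e(k)s(NT-1-k)\big\}.$$

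Since $\|\tilde r(k)\|$ is nonincreasing, the largest values of $\|A^{1/2}r_N\|$ in the second and third experiments are exactly

$$\max_wK\sum_{j<N}\|\tilde e_j\|\qquad\text{and}\qquad\max_w\sum_{j<N}\|\tilde r_j\|. \tag{23}$$

Within block $N$ itself,

$$(I+KL_N)(e_N+s_N)=X_Nr_N+s_N+f,\qquad f(t)=x(t)'\sum_{NT\le k<t}u(k).$$

Here $\|f\|\le\|X_N\|\sum\|u(k)\|\lesssim1$. So $\|e_N\|\lesssim1+\|A^{1/2}r_N\|$ in both experiments.

### B. Measurement Noise and Coefficient Variation

Let $\lambda$ be the least positive eigenvalue of $A$. The vectors $\tilde r_j$ lie in the range of $A$. By (7) and (9), $\|\tilde r_{j+1}\|^2\le(1-c\lambda)\|\tilde r_j\|^2$ for a constant $c>0$. Applying (13) to the first half of the blocks and this inequality to the second half gives

$$\|\tilde r_j\|^2\lesssim(1+j)^{-\gamma}e^{-c\lambda j/2}. \tag{24}$$

Let $N_*=\min(N,1/\lambda)$. By (24), the second sum in (23) is $\lesssim N_*^{1-\gamma/2}$.

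For the first sum, (9) and Schwarz's inequality give

$$\sum_{m\le j<2m}\|\tilde e_j\|\lesssim\sqrt m\,\|\tilde r_m\|.$$

Summing over $m=1,2,4,\dots$ gives a bound $\lesssim N_*^{(1-\gamma)/2}$.

For lower bounds, insert (22) in (23), apply no forcing in block $N$, and use (7).

*Proposition 3:* Under (3) and (4), with $\Lambda>1$ and $N\ge1$,

$$\mathcal E_s(N)\lesssim N_*^{1-\gamma},\qquad\mathcal E_u(N)\lesssim N_*^{2-\gamma}.$$

If $\sigma>0$ and $\delta>0$, the reversed inputs of Proposition 2 have $1/\lambda\asymp N$ and

$$\mathcal E_s(N)\gtrsim N^{1-\gamma-\delta},\qquad\mathcal E_u(N)\gtrsim N^{2-\gamma-\delta}.$$

Over unlimited time, therefore, the worst amplification of noise energy has the exact exponent $1-\gamma$ in $1/\lambda$. For comparison, squaring the estimate [1, (73)] gives the exponent $2$.

The implementation errors of the second kind in [1] are a special case of $s(t)$. Errors of the first kind are not treated here.

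## V. TAPPED DELAY LINES

We now require that $x(t)=\xi(t)/\|\xi(t)\|$, where $\xi(t)=(f(t),\dots,f(t-n+1))'$ is a window of one scalar signal $f$. A reversed input of this kind is again of this kind, with the taps numbered backward.

### A. The Exact Exponent at the Best Gain

The idea is to simulate an arbitrary vector input, using large smooth pulses to hide its unwanted shifts.

Let $K\le1$. Take the input of Proposition 2 with twist $1$, a ratio $\Lambda_1<\Lambda$ close to $\Lambda$, and a small loss in the exponent. Call its dimension $n_0$, its block length $T_0$ and its vectors $x_0(t)$. Precede it by a copy of its first block, which will serve as block $N$ after reversal.

Let $P=\lceil10\log_2N\rceil$ and $n=(n_0+2)(P+1)$. Divide the taps into $n_0+2$ consecutive segments of length $P+1$. Let the $i$th column of $V$ be the normalized coefficient vector of $(1-z)^P$, placed in the $i$th inner segment. Then $V:\mathbb R^{n_0}\to\mathbb R^n$ is an isometry.

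The *pulse* is the coefficient sequence of $(1+z)^P$. Let $w_1,\dots,w_{n+P}$ be its nonzero windows, normalized. The first $n$ form a nonsingular triangular system, so $\Omega=\sum w_kw_k'>0$.

Whenever the pulse meets an inner segment, it lies entirely within the window. Each nonzero entry of $V'w_k$ is thus, up to sign, a coefficient of $(1-z^2)^P$ divided by $\binom{2P}P$. These coefficients have Euclidean norm $\binom{2P}P^{1/2}$, so

$$\|V'w_k\|\le\sqrt{n_0}\,2^{-P/2}. \tag{25}$$

Form $f$ by alternating $M$ times the pulse with the $n$ samples of $Vx_0(t)$, for successive $t$. No window meets two pulses. As $M\to\infty$, the normalized windows converge to the sequence in which each $Vx_0(t)$ is preceded by $w_1,\dots,w_{n+P}$.

With $T=T_0(n+P+1)\lesssim\ln^3N$, this limiting input has ratio $\Lambda_1$ and the positive definite envelope $VAV'+T_0\Omega$. For large finite $M$, (3) therefore holds with ratio $\Lambda$ and envelope

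$$\mathcal A=\sqrt{\Lambda_1/\Lambda}\,(VAV'+T_0\Omega).$$

Start the filter at $Vr_0$, noting that $\|\mathcal A^{-1/2}Vr_0\|\lesssim1$. Each filter step is nonexpansive. By (25), a step with input $w_k$ moves a unit vector in the range of $V$ by at most $\sqrt{n_0}\,2^{-P/2}$. Summing over the $NT$ steps shows that, for large $N$ and $M$, the trajectory stays within $N^{-3}$ of the image under $V$ of the original one.

Thus (22) persists. Reverse the input and apply (7) with $\|L\|\le T$. This loses only a power of $\ln N$. Together with (16), we obtain the following.

*Proposition 4:* Let $\Lambda>1$ and $\delta>0$. For all sufficiently large $N$ and every $K\in(0,1]$, there is a normalized delay-line input with ratio $\Lambda$, $n=O(\ln^2N)$ and $T=O(\ln^3N)$ such that $\mathcal E_0(N)\ge N^{-\gamma_\Lambda-\delta}$. Consequently

$$\inf_{0<K\le1}\ \sup\ \mathcal E_0(N)=N^{-\gamma_\Lambda+o(1)},$$

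where the supremum is over normalized delay-line inputs with ratio $\Lambda$ and $T\le\ln^4N$.

### B. Sinusoids with Fluctuating Amplitudes

Large pulses are not needed to make the exponent small. We show this with tones whose powers fall geometrically, as on the skirt of a filter. Write $\Lambda=5R^2$ with $R$ large, and fix $d\ge2$.

*1) Geometry.* Take $n$ odd and index the taps by $|m|<n/2$. For $1\le l\le d$ put $\omega_l=\pi/2+5\pi l/n$ and

$$k_l=\sqrt{2/n}\,(\cos\omega_lm)_m,\qquad k_l^*=\sqrt{2/n}\,(\sin\omega_lm)_m.$$

The two families are orthogonal to each other. As $n\to\infty$, the Gram matrix of each tends to the Toeplitz matrix with unit diagonal and off-diagonal entries $2\sin(\pi j/2)/(5\pi j)$. Its symbol takes the values $1\pm1/5$. Fix $n$ so large that both Gram matrices are within $1/4$ of $I$ in norm, with first off-diagonal entries at least $1/8$.

Let $P_i$ be the projection orthogonal to the vectors of tones $1,\dots,i$, with $P_0=I$. Let $P_i^\circ$ be the same for tones $1,\dots,i-1,i+1$.

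The vectors $P_{i-1}k_i$ and $P_{i-1}k_{i+1}$ have squared lengths at most $5/4$. Their inner product is at least $\frac18-(\frac14)^2/\frac34=\frac1{24}$. Also $\|P_ik_{i+1}\|^2\ge3/4$. Their angle $\vartheta$ therefore satisfies $\sin\vartheta\cos\vartheta\ge1/40$. The same holds for the starred family.

It follows that $\|P_iP_i^\circ z\|\ge\|z\|/40$ on the range of $P_{i-1}-P_i$. Applying this to $z=(P_{i-1}-P_i)r$ gives, for all $r$,

$$\max\{\|P_ir\|,\|P_iP_i^\circ r\|\}\ge\|P_{i-1}r\|/81. \tag{26}$$

*2) The signal.* Tone $l$ normally has squared amplitude $w_l=R^{1-l}$. We also allow patterns in which two adjacent $w_l$ are interchanged. Add $n$ very weak fixed tones at other rational multiples of $\pi$ in $(0,\pi)$. Choose generic phases, so that no sample vanishes.

Over a common period, the mean of $(4/n)\xi\xi'$ is

$$\Sigma_w=\sum_lw_l(k_lk_l'+k_l^*k_l^{*\prime})+\Sigma_0,\qquad0<\Sigma_0\le R^{-d}I.$$

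The Gram bounds give $5/4\le(4/n)\|\xi\|^2\le4$. So the mean $M_w$ of $xx'$ lies between $\frac14\Sigma_w$ and $\frac45\Sigma_w$.

Let $T$ be a large multiple of the period, and change patterns only between blocks. Transitions alter $X_j'X_j/T$ by $O(n/T)$. For large $T$, (3) then holds with ratio $5R^2$ and $A=T\Sigma/(5R)$, where $\Sigma$ belongs to the normal pattern.

*3) The dynamics.* Let $T\to\infty$ and $KT\to0$. Holding a pattern for $\lceil\tau/(KT)\rceil$ blocks produces, in the limit, the matrix $e^{-\tau M_w}$.

Let $\Pi$ be the projection orthogonal to the $i$ strongest tones of the pattern. Then $M_w\ge\frac3{16}R^{1-i}(I-\Pi)$ and $\|\Pi M_w\Pi\|\le2R^{-i}$. Take $\tau=R^{i-1/2}$. The inequalities $xe^{-2x}\le1/(2e)$ and $(1-e^{-x})^2\le x$ give

$$\|e^{-\tau M_w}-\Pi\|\le\|e^{-\tau M_w}(I-\Pi)\|+\|(I-e^{-\tau M_w})\Pi\|\le3R^{-1/4}.$$

So each of $P_i$ and $P_iP_i^\circ$ can be produced within $6R^{-1/4}$.

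Start from $r=k_1$. At stage $i=1,\dots,d-1$, apply whichever of the two gives the larger norm in (26). Suppose that $\|P_{i-1}r\|\ge\|r\|/2$ before the stage. The ideal result $z$ lies in the range of $P_i$ and has $\|z\|\ge\|r\|/162$. For large $R$, the actual result $r^+$ is within $\|z\|/3$ of $z$. Hence

$$\|P_ir^+\|\ge\|r^+\|/2,\qquad\|r^+\|\ge\|r\|/243,$$

and the induction continues.

At the end, $\|r\|\gtrsim243^{-d}$ and $KTN\ge R^{d-2}$. Running the patterns in reverse order transposes the limiting product. Since $A\ge Tk_1k_1'/(5R)$, inequality (7) gives $\mathcal E_0(N)/T\gtrsim243^{-2d}/R$. Finally, $2\ln243/\ln R\le23/\ln\Lambda$ for large $\Lambda$.

*Proposition 5:* For every sufficiently large $\Lambda$ there are normalized delay-line inputs of ratio $\Lambda$, with $KT$ arbitrarily small and $KTN$ arbitrarily large, such that

$$\mathcal E_0(N)/T\gtrsim(KTN)^{-23/\ln\Lambda}.$$

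The constant depends only on $\Lambda$. The signals are sums of sinusoids of fixed frequencies, and the power of each sinusoid varies by a factor less than $\Lambda$.

By (15), the worst-case small-gain exponent for such signals is at least $\gamma_\Lambda$. Its exact value remains open.

## APPENDIX: PROOF OF LEMMA 1

Let $\varphi$ map the unit disk conformally onto the rectangle $0<\operatorname{Re}z<2$, $|\operatorname{Im}z|<\sigma_0$, with $\varphi(0)=1$ and $\varphi'(0)>0$. By symmetry its Taylor coefficients $\varphi_k$ are real. By Carathéodory's theorem it extends to a homeomorphism of the closures. So $\varphi(e^{i\omega})=i\sigma_0$ for some $\omega$ that is not a multiple of $\pi$.

Let $\Phi=(\varphi_{s-t})$ be the $m\times m$ lower triangular Toeplitz matrix, and put $G_0=(\Phi+\Phi')/2$. Then $G_0$ has unit diagonal and symbol $\operatorname{Re}\varphi$. The matrix $S(G_0)=(\Phi-\Phi')/2$ has symbol $i\operatorname{Im}\varphi$. Hence $0\le G_0\le2I$ and $\|S(G_0)\|\le\sigma_0$.

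Let $z=m^{-1/2}(e^{-i\omega t})_{t=1}^m$. For a Toeplitz matrix $\mathcal T$ with continuous symbol $f$, the quantity $\|\mathcal Tz-f(e^{i\omega})z\|^2$ is at most the Fejér mean of $|f-f(e^{i\omega})|^2$ at $\omega$. It therefore tends to zero as $m\to\infty$. Thus

$$\|G_0z\|\to0,\qquad\|S(G_0)z-i\sigma_0z\|\to0.$$

The vectors $\sqrt{2/m}\,(\cos\omega t)_t$ and $\sqrt{2/m}\,(\sin\omega t)_t$ are asymptotically orthonormal. Orthonormalizing them gives a matrix $U_0$ with

$$\|G_0U_0\|\to0,\qquad\|S(G_0)U_0-\sigma_0U_0\mathcal J\|\to0.$$

To make the kernel exact, put $G_1=(I-U_0U_0')G_0(I-U_0U_0')$. The difference $G_1-G_0$ has rank at most four and norm tending to zero, so its Frobenius norm tends to zero. Therefore $\|S(G_1)-S(G_0)\|\to0$, and $\Theta=(\operatorname{diag}G_1)^{1/2}$ satisfies $\|\Theta-I\|\to0$.

Take $G=\Theta^{-1}G_1\Theta^{-1}$, and obtain $U$ by orthonormalizing the columns of $\Theta U_0$. Then $G$ has unit diagonal and $GU=0$. The remaining assertions hold for large $m$. ∎
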